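\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corol}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\tod}{\overset{D}{\rightarrow}}
\newcommand{\fin}{\hfill$\Box$\medskip}

\begin{document}
\noindent{\bf\large Exact conditions for the asymptotic normality of a kernel M-estimator with truncated, censored and $\alpha$-mixing data}
\vskip 8mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf ABSTRACT}\\
We determine when the kernel M-estimator of a regression function is asymptotically normal for left truncated and right censored (LTRC) data with mixing coefficients $\alpha(k)=O(k^{-\lambda})$. The objective function is only monotone, and the probability of observing a response may vanish at both ends of the support. For a covariate in $\mathbb{R}^d$, weighted moments of order $s\geq2$ and the usual undersmoothing, the exact threshold is $\lambda\geq\min\{4/d,\,2s/(s-2)\}$. In particular second moments suffice when $\lambda\geq4/d$, and for $d\geq4$ the mixing coefficients need not be summable. We also obtain the exact condition for each bandwidth sequence. It is strictly stronger than the exact condition for known weights: estimating the weights by product-limit estimators can destroy the limit law.
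\vskip 4mm
\noindent{\bf MATHEMATICS SUBJECT CLASSIFICATION}\\
62G08; 62G20; 62N02; 60F05

\section{Introduction}
Let $X$ be a covariate in $\mathbb{R}^d$ and $Y$ a real response. Given a nondecreasing function $\psi$, the robust regression $m(x)$ is the solution in $\theta$ of
\[
\mathbb{E}[\psi(Y-\theta)\,|\,X=x]=0 .
\]
Conditional means, quantiles and Huber functionals are all of this form. When $Y$ is a lifetime subject to truncation or censoring, the kernel version of this equation has to be reweighted by the inverse probability of observing each response. That probability is unknown and is replaced by a product-limit estimate.

Asymptotic normality of such M-estimators was proved by Wang and Liang (2012) for truncated $\alpha$-mixing data, and by Lemdani and Ould Sa\"{\i}d (2017) for censored independent data. Chaouch et al (2016) treated censored ergodic data by martingale methods, under assumptions on the conditional laws given the past. The work closest to ours is Theorem 3.2 of Benseradj and Guessoum (2023), which covers LTRC data with $\alpha(k)=O(k^{-\lambda})$. It requires a smooth $\psi$, a moment of order $s>2$, the rate
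\[
\lambda>\max\Big(3,\frac{2(s-1)}{s-2}\Big),
\]
the undersmoothing condition $nh_n^{d+4}\to0$, and a blocking condition which bounds the bandwidth $h_n$ from below. Its proof also uses a positive lower bound on the probability of observing a response.

The exponent $2(s-1)/(s-2)$ is the classical one for complete data; see Robinson (1983) and Masry and Fan (1997). For density estimation its counterpart is $\sum k\alpha(k)<\infty$; see Bosq et al (1999), and El Machkouri (2011), who uses weaker coefficients and needs no extra bandwidth condition. For Gaussian and linear processes it is known that a small bandwidth can hide even long range dependence (Claeskens and Hall (2002), Wu and Mielniczuk (2002)).

The purpose of this paper is to replace these sufficient conditions by exact ones. We allow nonsmooth $\psi$ and unbounded weights, and we only ask that the upper tail of $Y$ near $x$ be dominated by its marginal tail. For $h_n^d=n^{-\beta}$, $0<\beta<1$, and weighted moments of order $s\geq 2$, the results read as follows. With \emph{known} weights, the normal limit holds for all processes satisfying our assumptions if and only if
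\begin{equation}\label{known}
\beta(1+\lambda)>1\qquad\text{or}\qquad\lambda\geq\frac{2(s-1)}{s-2}.
\end{equation}
With \emph{product-limit} weights, it holds for all of them if and only if
\begin{equation}\label{estimated}
\beta(1+\lambda)>1\qquad\text{or}\qquad
\Big[\ \lambda\geq\frac{2(s-1)}{s-2}\ \text{ and }\ (1-\beta)(1+\lambda)\geq\frac{2s}{s-2}\ \Big].
\end{equation}
So small bandwidths help: they give a normal limit for every $\lambda>0$ with second moments only. The undersmoothing condition already places us in this case when $\lambda\geq4/d$. On the other hand, the gap between (\ref{known}) and (\ref{estimated}) shows that the estimation of the weights is not always negligible.

Section 2 describes the model and the estimator. Section 3 contains the assumptions and the main results, which are proved in Section 4. The Appendix gives relative error bounds for the product-limit weights, valid for every $\lambda>0$ on intervals which grow to the whole support.

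\section{Model and Estimator}
Let $T$ and $W$ be the truncation and censoring times. We assume that $(X,Y)$, $T$ and $W$ are independent, that $X$ has a density $v$, and that $Y,T,W$ have continuous distribution functions $F,L,G$. The value $W=\infty$ is allowed. Put $Z=Y\wedge W$, $\delta=\I_{\{Y\leq W\}}$, $\Fb=1-F$, $\Gb=1-G$ and $\Hb=\Fb\,\Gb$. The vector $O=(X,Z,T,\delta)$ is observed only when $T\leq Z$, an event of probability $\mu>0$. The symbols $\mathbb{P},\mathbb{E}$ refer to the population and $\bP,\bE$ to the observed data. The endpoints of the support of a distribution function $Q$ are $a_Q$ and $b_Q$.

The data $O_i=(X_i,Z_i,T_i,\delta_i)$, $1\leq i\leq n$, come from a stationary sequence whose marginal is the law of $O$ given $T\leq Z$. Its mixing coefficients are
\[
\alpha(k)=\sup_{j}\ \sup\big\{|\bP(A\cap B)-\bP(A)\bP(B)|:\ A\in\sigma(O_i,i\leq j),\ B\in\sigma(O_i,i\geq j+k)\big\}.
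\]
As is customary with the product formulas below, we assume that there are almost surely no ties among the $T_i$ and $Z_i$.

Define the weight $w=\mu/(L\Gb)\in[\mu,\infty]$. For $g\geq0$,
\begin{equation}\label{ipw}
\bE[\delta_1g(X_1,Z_1)]=\mu^{-1}\mathbb{E}[L(Y)\Gb(Y)g(X,Y)].
\end{equation}
The risk function $C(y)=\bP(T_1\leq y\leq Z_1)=\mu^{-1}L(y)\Hb(y)$ is positive exactly on $I=(a_L,b_H)$, and $Z_i\in I$ almost surely. Its empirical version is $C_n(y)=n^{-1}\sum_i\I_{\{T_i\leq y\leq Z_i\}}$.

Product-limit estimators degenerate when the risk set becomes empty inside the range of the data (Woodroofe (1985)). We therefore take the connected component $\mathcal{C}$ of $\bigcup_i[T_i,Z_i]$ which contains the most intervals (the leftmost one in case of a tie), and let $\mathcal{S}$ be the set of their indices. Set
\[
L_n(y)=\prod_{i\in\mathcal{S}:\,T_i>y}\Big(1-\frac1{nC_n(T_i)}\Big),\qquad
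\Gb_n(y)=\prod_{i\in\mathcal{S}:\,Z_i\leq y}\Big(1-\frac{1-\delta_i}{nC_n(Z_i)}\Big).
\]
A factor can vanish only at an endpoint of $\mathcal{C}$, so $L_n(Z_i)\Gb_n(Z_i)>0$ for every uncensored $i\in\mathcal{S}$. Fix $x$, write $K_i=K((x-X_i)/h_n)$, and put
\[
\widehat\xi_i(\theta)=\frac{K_i\,\psi(Z_i-\theta)}{L_n(Z_i)\Gb_n(Z_i)}\quad\text{if } i\in\mathcal{S}\text{ and }\delta_i=1,\qquad\widehat\xi_i(\theta)=0\quad\text{otherwise}.
\]
The M-estimator $\widehat m(x)$ is any measurable choice of a point of $[-\infty,\infty]$ such that $\sum_i\widehat\xi_i(\theta)\geq0$ for $\theta<\widehat m(x)$ and $\sum_i\widehat\xi_i(\theta)\leq0$ for $\theta>\widehat m(x)$. The pseudo-estimator $\widetilde m(x)$ is defined in the same way from the true weights, that is, from
\[
\xi_i(\theta)=K_i\,\eta_i(\theta),\qquad \eta_i(\theta)=\delta_iw(Z_i)\psi(Z_i-\theta).
\]
\begin{rmk}
The estimating function of Benseradj and Guessoum (2023) uses all the indices and is multiplied by the estimator $\mu_n$ of He and Yang (1998). If $\bigcup_i[T_i,Z_i]$ is connected, its roots are ours. Otherwise $\mu_n=0$ and their equation is void. Thus $\widehat m(x)$ is their estimator whenever the latter is defined.
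\end{rmk}

\section{Assumptions and main results}
Let $\mathcal{U}$ be a neighborhood of $x$ and $\Xi=[m(x)-\tau,m(x)+\tau]$ with $\tau>0$. The function $\psi$ is nondecreasing and may depend on $x$. Put $\overline\psi(y)=1+\sup_{\theta\in\Xi}|\psi(y-\theta)|$ and
\[
\Psi(u,\theta)=\mathbb{E}[\psi(Y-\theta)|X=u]\,v(u),\qquad
\Gamma(u,\theta)=\mathbb{E}\Big[\frac{\psi^2(Y-\theta)}{L(Y)\Gb(Y)}\Big|X=u\Big]v(u).
\]
\subsection{Assumptions}
\textbf{Assumption} K. The kernel $K$ is a bounded probability density with compact support.

\medskip\noindent\textbf{Assumptions} (R)
\begin{enumerate}
\item[R1.] $\partial\Psi/\partial\theta$ exists on $\mathcal{U}\times\Xi$. The functions $\Psi$, $\partial\Psi/\partial\theta$ and $\Gamma$ are continuous at $(x,m(x))$, and at this point $\Psi=0$, $\Gamma>0$ and $\Lambda:=-\partial\Psi/\partial\theta>0$.
\item[R2.] The density $v$ is bounded on $\mathcal{U}$ and, for some $s\geq2$,
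\[
\lim_{M\to\infty}\ \sup_{u\in\mathcal{U}}\ \mathbb{E}\big[w^{s-1}(Y)\overline\psi^{\,s}(Y)\I_{\{w(Y)\overline\psi(Y)>M\}}\big|X=u\big]v(u)=0 .
\]
\item[R3.] The measure $A\mapsto\bE[|\eta_1(\theta)\eta_{j+1}(\theta)|\I_{\{(X_1,X_{j+1})\in A\}}]$ has a density on $\mathcal{U}^2$ which is bounded uniformly in $j\geq1$ and $\theta\in\Xi$.
\end{enumerate}
\textbf{Assumption} T. There is a constant $c$ such that $\mathbb{P}(Y>y|X=u)v(u)\leq c\Fb(y)$ for all $y$ and all $u\in\mathcal{U}$.

\medskip\noindent\textbf{Assumption} M. $\alpha(k)=O(k^{-\lambda})$ for some $\lambda>0$.

\medskip\noindent\textbf{Assumption} B. $nh_n^d\to\infty$, and $h_n=O(n^{-c})$ for some $c>0$.

\medskip\noindent\textbf{Assumption} E. $\int zK(z)dz=0$, the function $\Psi(\cdot,m(x))$ has bounded continuous second derivatives on $\mathcal{U}$, and $nh_n^{d+4}\to0$.

\medskip\noindent\textbf{Comments on the Assumptions}
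\begin{enumerate}
\item For $s=2$, R2 is a locally uniform form of the finiteness of the asymptotic variance. For any $s$, the limit in R2 is zero if $\mathbb{E}[w^{r-1}\overline\psi^{\,r}(Y)|X=u]v(u)$ is bounded on $\mathcal{U}$ for some $r>s$. R3 is the usual condition on pairs of observations, written with the weights.
\item We assume neither $a_L<a_H$ nor $\Gb(b_F)>0$, so $w$ may be unbounded at both ends of the support. Assumption T compares two tails of $Y$ and does not involve $L$ or $G$. In the model $Y=m(X)+\epsilon$ with $\epsilon$ independent of $X$ and $v$ bounded on $\mathcal{U}$, it holds for every error law if $\pi=\mathbb{P}(m(X)\geq\sup_{\mathcal{U}}m)>0$. Indeed $\Fb(y)\geq\pi\,\mathbb{P}(Y>y|X=u)$ in that case.
\item Under R2, Assumption T also follows from the common restriction
\begin{equation}\label{T0}
\mathbb{P}(Y>b|X=u)=0\quad\text{for all }u\in\mathcal{U},\text{ for some }b<b_H .
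\end{equation}
\item The support of $K$ is taken compact because (R) and T are local. Assumption E serves only to remove the bias.
\end{enumerate}

\subsection{Main results}
Put
\[
J_n=n^{1/(1+\lambda)},\qquad\lambda_s=\frac{2(s-1)}{s-2},\qquad\lambda_s^*=\frac{2s}{s-2},
\]
with $\lambda_2=\lambda_2^*=\infty$. One may think of $J_n$ as the length of the longest cluster that M allows in a sample of size $n$. The results depend on three conditions:
\[
\text{(C1)}\ \ J_nh_n^d\to0,\qquad\quad
\text{(C2)}\ \ \lambda\geq\lambda_s,\qquad\quad
\text{(C3)}\ \ J_n=O\big((nh_n^d)^{1/2-1/s}\big).
\]
Let $\Psi_n(\theta)=\int K(z)\Psi(x-h_nz,\theta)dz$. For large $n$ this function has a unique zero $m_n(x)$ in $\Xi$, and $m_n(x)\to m(x)$; see Section 4.1. Finally let
\[
\kappa=\int K^2(z)dz,\qquad\sigma_0^2=\mu\kappa\,\Gamma(x,m(x)),\qquad\sigma^2(x)=\sigma_0^2/\Lambda^2 .
\]

\subsubsection{Asymptotic Normality}
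In both propositions, $\theta_n$ is any nonrandom sequence tending to $m(x)$.
\begin{prop}\label{P1}
Assume K, (R), M and B. If (C1) or (C2) holds, then
\[
\sqrt{nh_n^d}\Big(\frac1{nh_n^d}\sum_{i=1}^n\xi_i(\theta_n)-\Psi_n(\theta_n)\Big)\tod\mathcal{N}(0,\sigma_0^2),\qquad
\frac1{nh_n^d}\sum_{i=1}^n\xi_i^2(\theta_n)\overset{\bP}{\to}\sigma_0^2 .
\]
\end{prop}
\begin{prop}\label{P2}
Assume K, (R), T, M and B. Suppose that (C1) holds, or that (C2) holds together with one of (C3) and (\ref{T0}). Then there are positive random variables $c_n$ such that
\[
\sum_{i=1}^n\big|c_n\widehat\xi_i(\theta_n)-\xi_i(\theta_n)\big|=o_{\bP}\Big(\sqrt{nh_n^d}\Big).
\]
\end{prop}
\begin{theo}\label{T1}
Assume K, (R), M and B.
\begin{enumerate}
\item[i)] If (C1) or (C2) holds, then $\sqrt{nh_n^d}\,(\widetilde m(x)-m_n(x))\tod\mathcal{N}(0,\sigma^2(x))$.
\item[ii)] Assume also T. If (C1) holds, or if both (C2) and (C3) hold, then
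\begin{equation}\label{clt}
\sqrt{nh_n^d}\,\big(\widehat m(x)-m_n(x)\big)\tod\mathcal{N}(0,\sigma^2(x)).
\end{equation}
Under (\ref{T0}), condition (C3) can be omitted.
\end{enumerate}
\end{theo}
These three statements, with the same proofs, hold along any subsequence of sample sizes.

\subsubsection{Necessity of the Conditions}
\begin{theo}\label{T2}
Fix $d\geq1$, $s\geq2$, $\lambda>0$, a kernel satisfying K and bandwidths satisfying B. Let $\psi(t)=t$.
\begin{enumerate}
\item[i)] If neither (C1) nor (C2) holds, there is a process satisfying (R), T and M for which $\widehat m(x)=\widetilde m(x)$ and (\ref{clt}) fails.
\item[ii)] Suppose that (C2) holds and that, along some subsequence, $J_nh_n^d$ is bounded away from zero and $J_n/(nh_n^d)^{1/2-1/s}\to\infty$. Then there is a process satisfying (R), T and M for which $\widetilde m(x)$ is asymptotically normal, while $\sqrt{nh_n^d}\,(\widehat m(x)-m_n(x))$ is not even bounded in probability.
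\end{enumerate}
In both examples $\Psi(\cdot,m(x))\equiv0$, so that $m_n(x)=m(x)$.
\end{theo}
The two theorems together decide every bandwidth sequence satisfying B. Indeed, if (C2) holds and no subsequence as in ii) exists, then each subsequence has a further one satisfying (C1) or (C3), and (\ref{clt}) follows. For $h_n^d=n^{-\beta}$ we obtain (\ref{known}) and (\ref{estimated}). For undersmoothing bandwidths the answer is a single threshold.
\begin{corol}\label{Co1}
Assume K, (R), T, M, B and E. If
\begin{equation}\label{thr}
\lambda\geq\min\Big(\frac4d,\ \frac{2s}{s-2}\Big),
\end{equation}
then $\sqrt{nh_n^d}\,(\widehat m(x)-m(x))\tod\mathcal{N}(0,\sigma^2(x))$. For all $d\geq1$ and $s\geq2$, this statement is false for every smaller $\lambda>0$.
\end{corol}
\begin{rmk}\textbf{Comparison with Benseradj and Guessoum (2023).}
\begin{enumerate}
\item Their proof bounds $L(Y)\Gb(Y)$ from below by $L(a_H)\Gb(b)>0$, which amounts to $a_L<a_H$ and (\ref{T0}). Then $w\overline\psi$ is bounded on the relevant responses, R2 holds for every $s$, and their assumptions imply R1 and R3, after changing the sign of $\psi$ if necessary. For kernels with compact support, Corollary \ref{Co1} thus contains their Theorem 3.2. In their setting it lowers the mixing requirement to $\lambda>2$ for $d=1$ and to $\lambda\geq4/d$ for $d\geq2$. It also removes their blocking condition B2 and the differentiability of $\psi$.
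\item Restriction (\ref{T0}) is not among their listed assumptions, but their theorem needs some such condition. Take $d=1$, $s=4$, $\lambda=7/2$, $h_n=n^{-2/9}$ and a symmetric kernel. Their mixing and bandwidth conditions hold, with $q_n=\lceil n^{1/3}\rceil$ in B2. Yet $J_nh_n=1$ and $J_n/(nh_n)^{1/4}=n^{1/36}$, so Theorem \ref{T2} ii) applies. The process constructed there also satisfies their regularity assumptions; see the end of its proof.
\end{enumerate}
\end{rmk}
Necessity is meant for the class of processes described by our assumptions. We do not claim that T is the weakest possible tail condition.

\subsubsection{Application to Confidence Sets}
For a nonsmooth $\psi$, the slope $\Lambda$ is awkward to estimate. Self-normalization avoids it, and needs no estimate of $\mu$ either. Let $R_n(\theta)=\sum_i\widehat\xi_i(\theta)\big/\big(\sum_i\widehat\xi_i^{\,2}(\theta)\big)^{1/2}$, with $0/0=0$.
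\begin{corol}\label{Co2}
Under K, (R), T, M, B, E and (\ref{thr}), we have $R_n(m(x))\tod\mathcal{N}(0,1)$. Hence, for $t>0$, the set $\{\theta:|R_n(\theta)|\leq t\}$ covers $m(x)$ with probability tending to $2\Phi(t)-1$, where $\Phi$ is the standard normal distribution function.
\end{corol}

\subsubsection{Classical and Quantile Regression}
For $\psi(t)=t$, the estimator is the weighted Nadaraya--Watson estimator, and
\[
\sigma^2(x)=\frac{\mu\kappa}{v(x)}\,\mathbb{E}\Big[\frac{(Y-m(x))^2}{L(Y)\Gb(Y)}\Big|X=x\Big].
\]
For $\psi(t)=p-\I_{\{t<0\}}$, it estimates the conditional quantile of order $p$. If $f(\cdot|x)$ denotes a continuous conditional density of $Y$, then
\[
\sigma^2(x)=\frac{\mu\kappa}{v(x)f^2(m(x)|x)}\,\mathbb{E}\Big[\frac{(p-\I_{\{Y<m(x)\}})^2}{L(Y)\Gb(Y)}\Big|X=x\Big].
\]
For complete data $\widehat m(x)=\widetilde m(x)$, so Theorem \ref{T1} i) applies and T is not needed.

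\section{Auxiliary results and proofs}
We write $A\lesssim A'$ when $A$ is at most a constant times $A'$, and $A\asymp A'$ when also $A'\lesssim A$. Throughout, $n$ is large and
\[
m=m(x),\qquad a=h_n^d,\qquad N=na,\qquad J=J_n,\qquad p_n=J/n=J^{-\lambda}.
\]
We use two classical inequalities. If $V$ and $V'$ are measurable with respect to $\sigma(O_i,i\leq j)$ and $\sigma(O_i,i\geq j+k)$ respectively, and $2<r\leq\infty$, then (Davydov (1968))
\begin{equation}\label{dav}
|Cov(V,V')|\lesssim\alpha(k)^{1-2/r}\|V\|_r\|V'\|_r .
\end{equation}
If $V_1,\dots,V_k$ have modulus at most one and depend on successive blocks of indices at distance at least $q$ from each other, then (Volkonskii and Rozanov (1959))
\begin{equation}\label{vr}
\Big|\bE\prod_lV_l-\prod_l\bE V_l\Big|\leq16k\alpha(q).
\end{equation}

\subsection{Asymptotic Normality}
Write $\xi_i=\xi_i(\theta_n)$ and $\widehat\xi_i=\widehat\xi_i(\theta_n)$. By (\ref{ipw}), K and (R), we have $\bE\xi_1=a\Psi_n(\theta_n)$, $\bE\xi_1^2/a\to\sigma_0^2$, and
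\begin{equation}\label{mom}
\bE|\xi_1|^r\lesssim a\ \ (1\leq r\leq s),\qquad
\bE|\xi_1|^s\I_{\{|\xi_1|>M\}}\leq a\,\omega(M),\qquad
\sup_{j\geq1}\bE|\xi_1\xi_{j+1}|\lesssim a^2,
\end{equation}
where $\omega$ does not depend on $n$ and $\omega(M)\to0$ as $M\to\infty$. By passing to subsequences, it is enough to treat two cases:
\[
\text{Case I: }\ aJ\to0;\qquad\qquad\text{Case II: }\ aJ\gtrsim1\ \text{ and }\ \lambda\geq\lambda_s .
\]
In Case I, the blocks in the next proof are so short that they rarely contain two nonzero terms. The idea goes back to the anti-clustering condition of Leadbetter (1974) in extreme value theory.

\begin{lem}\label{L1}
Let $\zeta_i=g_n(O_i)$ satisfy $|\zeta_i|\leq|\xi_i|$ and $\bE\zeta_1^2/a\to\varsigma^2\geq0$. In both cases, $N^{-1/2}\sum_{i=1}^n(\zeta_i-\bE\zeta_i)\tod\mathcal{N}(0,\varsigma^2)$.
\end{lem}
{\bf Proof} In Case II we have $\lambda>2$ and $N=aJ^{1+\lambda}\gtrsim J^\lambda$, so $J=o(\sqrt N)$. Put $q=\lceil J\rceil$. We can therefore choose integers $\ell$ with $\ell/q\to\infty$ such that $\ell a\to0$ in Case I and $\ell=o(\sqrt N)$ in Case II. In both cases $\ell=o(n)$. For $M\geq1$ let $\zeta_i'=\zeta_i\I_{\{|\xi_i|\leq M\}}$ and $\zeta_i''=\zeta_i-\zeta_i'$.

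\textbf{1) Covariances.} We show that
\begin{equation}\label{cov}
\sum_{j=1}^{2\ell}|Cov(\zeta_1,\zeta_{j+1})|=o(a).
\end{equation}
Each term is $O(a^2)$ by (\ref{mom}), which settles Case I. In Case II, $\lambda(1-2/s)\geq2-2/s$. Apply (\ref{dav}) with $r=\infty$ to the pair $\zeta_1',\zeta_{j+1}'$ and with $r=s$ to the three other pairs:
\[
|Cov(\zeta_1,\zeta_{j+1})|\lesssim M^2j^{-\lambda}+\omega(M)^{1/s}a^{2/s}j^{-(2-2/s)} .
\]
Fix $\rho>0$. Use this bound for $j>\rho/a$, and the bound $O(a^2)$ for $j\leq\rho/a$. The sum in (\ref{cov}), divided by $a$, is then at most a constant times
\[
\rho+M^2\rho^{1-\lambda}a^{\lambda-2}+\omega(M)^{1/s}\rho^{-(1-2/s)} .
\]
Letting $n\to\infty$, then $M\to\infty$, then $\rho\to0$ proves (\ref{cov}). Since $(\bE\zeta_1)^2\lesssim a^2$, we get
\begin{equation}\label{var}
Var\Big(\sum_{i=1}^r\zeta_i\Big)=r\big(\bE\zeta_1^2+o(a)\big)\quad\text{uniformly in }r\leq2\ell .
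\end{equation}
Only $|\zeta_i|\leq|\xi_i|$ was used, so (\ref{var}) holds for $\zeta_i''$ as well.

\textbf{2) Blocks.} Divide $\{1,\dots,n\}$ into $k=\lfloor n/(\ell+q)\rfloor$ long blocks of length $\ell$, each followed by a short block of length $q$, and a remainder. The remainder sum has variance $O(\ell a)=o(N)$. Moreover $k\alpha(q)\lesssim nJ^{-\lambda}/\ell=J/\ell\to0$. By (\ref{vr}), the characteristic function of the centered sum over the short blocks is uniformly within $o(1)$ of the one obtained for independent blocks. The latter sum has variance $O(kqa)=o(N)$, so the short blocks contribute $o_{\bP}(\sqrt N)$.

In the same way, the long blocks may be replaced by $k$ independent copies of $V=\sum_{i\leq\ell}(\zeta_i-\bE\zeta_i)$. We have $k\ell a/N\to1$, and $k\bE V^2/N\to\varsigma^2$ by (\ref{var}). It remains to check the Lindeberg condition
\begin{equation}\label{lind}
\bE V^2\I_{\{|V|>2t\}}=o(\ell a)\qquad\text{for }t=\varepsilon\sqrt N,\ \varepsilon>0 .
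\end{equation}

\textbf{3) Lindeberg condition.} In Case I let $A=\sum_{i\leq\ell}|\zeta_i|$. Since $\ell\bE|\zeta_1|\to0$, the inequality $|V|>2t$ implies $A>t$ and $|V|\leq2A$. If $\max_{i\leq\ell}|\zeta_i|\leq A/2$, then $\sum_{i\leq\ell}\zeta_i^2\leq A^2/2$. Otherwise $A<2\max_{i\leq\ell}|\zeta_i|$. Hence, with indices at most $\ell$,
\[
A^2\I_{\{A>t\}}\leq2\sum_{i\neq j}|\zeta_i\zeta_j|+4\sum_i\zeta_i^2\I_{\{|\zeta_i|>t/2\}} .
\]
By (\ref{mom}) the right side has expectation $O(\ell^2a^2+\ell a\,\omega(t/2))=o(\ell a)$.

In Case II write $V=V'+V''$ according to $\zeta_i=\zeta_i'+\zeta_i''$. For fixed $M$ and large $n$ we have $|V'|\leq2M\ell\leq t$. By (\ref{var}), the left side of (\ref{lind}) is then at most $4\bE V''^2\leq4\ell a(\omega(M)+o(1))$. Letting $M\to\infty$ ends the proof.\fin

\noindent{\bf Proof of Proposition \ref{P1}} The first claim is Lemma \ref{L1} with $\zeta_i=\xi_i$. For the second, apply the lemma to $\zeta_i=M^{-1}\xi_i^2\I_{\{|\xi_i|\leq M\}}$, along subsequences on which the bounded sequence $\bE\zeta_1^2/a$ converges. It shows that $\sum_i\xi_i^2\I_{\{|\xi_i|\leq M\}}$ differs from its mean by $O_{\bP}(\sqrt N)$. The rest of $\sum_i\xi_i^2$ is nonnegative, with mean at most $N\omega(M)$ for $M\geq1$. Let $n\to\infty$ and then $M\to\infty$.\fin

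\noindent{\bf Proof of Proposition \ref{P2}} Fix $y_0\in I$. For $j\geq1$ define the intervals
\begin{equation}\label{shell}
I_j^-=\Big\{y\leq y_0:\ 2^{-j}<\frac{L(y)}{L(y_0)}\leq2^{1-j}\Big\},\quad
I_j^+=\Big\{y>y_0:\ 2^{-j}<\frac{\Hb(y)}{\Hb(y_0)}\leq2^{1-j}\Big\},
\end{equation}
which partition $I$, and put $I_j=I_j^-\cup I_j^+$. We first note that
\begin{equation}\label{rare}
\bP(K_1\delta_1\neq0,\ Z_1\in I_j)\lesssim a2^{-j}.
\end{equation}
For $I_j^-$ this follows from (\ref{ipw}), because $L\leq2^{1-j}$ there and $v$ is bounded. If $y$ is the left endpoint of $I_j^+$, then (\ref{ipw}) and T bound the probability for $I_j^+$ by a constant times $a\Gb(y)\Fb(y)\leq a2^{1-j}$.

Let $A_j=\sum_i|\xi_i|\I_{\{Z_i\in I_j\}}$. H\"older's inequality, (\ref{mom}) and (\ref{rare}) give
\begin{equation}\label{Aj}
\bE A_j\lesssim N2^{-j(1-1/r)},\qquad r\in\{2,s\}.
\end{equation}
Also $n\bP(|\xi_1|>\varepsilon N^{1/s})\leq\varepsilon^{-s}\omega(\varepsilon N^{1/s})\to0$, so $\max_i|\xi_i|=o_{\bP}(N^{1/s})$.

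Choose integers $j_n\to\infty$ such that $\epsilon_n=2^{j_n}p_n$ tends to zero, and does so slowly enough that
\begin{align}
&N2^{-j_n}=aJ/\epsilon_n\to0&&\text{in Case I},\label{chI}\\
&\epsilon_n\geq1/\log n\quad\text{and}\quad\max_i|\xi_i|=o_{\bP}(\epsilon_nN^{1/s})&&\text{in Case II}.\label{chII}
\end{align}
Then $\mathcal{I}_n=\bigcup_{j\leq j_n}I_j$ is an open interval $(y_n^-,y_n^+)$, and $y_n^+\to b_H$. We work on the event $\Omega_n$ of Lemma \ref{A2}, whose probability tends to one. On it we set
\begin{equation}\label{cn}
c_n=w(y_0)L_n(y_0)\Gb_n(y_0),\qquad\widehat w=c_n/(L_n\Gb_n),
\end{equation}
and outside it we set $c_n=1$. Let $1/2<\gamma<\gamma_0=\min\{1,(1+\lambda)/(2\lambda)\}$.

\textbf{1) Responses in $\mathcal{I}_n$.} By Lemma \ref{A2},
\[
\sum_{i:Z_i\in\mathcal{I}_n}|c_n\widehat\xi_i-\xi_i|\lesssim D_n:=\sum_{j\leq j_n}e_jA_j,\qquad\text{where }\ \bE e_j\lesssim(2^jp_n)^\gamma .
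\]
The variables $e_j$ and $A_j$ are dependent, so we take square roots. Subadditivity, the Cauchy--Schwarz inequality and (\ref{Aj}) give
\[
\bE D_n^{1/2}\leq\sum_{j\leq j_n}(\bE e_j\,\bE A_j)^{1/2}\lesssim\sum_{j\leq j_n}\big(Np_n^\gamma\,2^{j(\gamma-1+1/r)}\big)^{1/2}.
\]
In Case I take $r=2$. The last term of the geometric sum dominates, and (\ref{chI}) gives $D_n=O_{\bP}(N\epsilon_n^\gamma2^{-j_n/2})=o_{\bP}(\sqrt N)$.

In Case II take $r=s$. Since $\lambda>s/(s-2)>1$, we have
\begin{equation}\label{g0}
\gamma_0=\frac{1+\lambda}{2\lambda}<1-\frac1s,\qquad p_n^{\gamma_0}=n^{-1/2}.
\end{equation}
Now the first term dominates, so $D_n=O_{\bP}(Np_n^\gamma)$. By B, $\sqrt N\,p_n^\gamma=\sqrt a\,p_n^{\gamma-\gamma_0}\to0$ if $\gamma$ is close enough to $\gamma_0$. Again $D_n=o_{\bP}(\sqrt N)$.

\textbf{2) Other responses, Case I.} By (\ref{rare}), the probability that $K_i\delta_i\neq0$ and $Z_i\notin\mathcal{I}_n$ for some $i$ is $O(N2^{-j_n})=o(1)$. This finishes Case I.

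\textbf{3) Other responses, Case II.} By (\ref{Aj}), (\ref{chII}) and (\ref{g0}),
\[
\bE\sum_{i:Z_i\notin\mathcal{I}_n}|\xi_i|\lesssim N(p_n\log n)^{1-1/s}=o(Nn^{-1/2})=o(\sqrt N).
\]
It remains to bound $\sum c_n|\widehat\xi_i|$ over the two tails. To the left of $\mathcal{I}_n$ we have $w\gtrsim2^{j_n}$, and R2 gives $\bE[\delta_1w^2(Z_1)\I_{\{K_1\neq0\}}]\lesssim a$. So the probability that $K_i\delta_i\neq0$ and $Z_i\leq y_n^-$ for some $i$ is $O(N4^{-j_n})=O(np_n^2\log^2n)$. This tends to zero because $\lambda>1$. Without using (C3) or (\ref{T0}), we have therefore shown in Case II that
\begin{equation}\label{partial}
\sum_{i=1}^n\big|c_n\widehat\xi_i\I_{\{Z_i<y_n^+\}}-\xi_i\big|=o_{\bP}(\sqrt N).
\end{equation}
Under (\ref{T0}) the remaining terms vanish for large $n$, since $y_n^+\to b_H>b$.

Assume finally (C3), and pick $y\in I_{j_n}^+$. Lemmas \ref{A3} and \ref{A2} bound the total weight beyond $y$:
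\[
\sum_{i\in\mathcal{S}:\,Z_i>y,\ \delta_i=1}\widehat w(Z_i)\leq nC_n(y)\widehat w(y)\lesssim n2^{-j_n}w(y)=\frac{J}{\epsilon_n}\,w(y).
\]
For $z>y$ we have $w(z)\geq\mu/\Gb(y)\geq L(y_0)w(y)$. Thus $K_i|\psi(Z_i-\theta_n)|\lesssim|\xi_i|/w(y)$ for every index in this sum. By (\ref{chII}) and (C3),
\[
\sum_{i:Z_i\geq y_n^+}c_n|\widehat\xi_i|\lesssim\frac J{\epsilon_n}\max_i|\xi_i|=o_{\bP}(JN^{1/s})=o_{\bP}(\sqrt N).
\]
Together with (\ref{partial}), this proves the proposition.\fin

\noindent{\bf Proof of Theorem \ref{T1}} By R1 and the mean value theorem, the difference quotients of $\Psi_n$ lie in $[-2\Lambda,-\Lambda/2]$ on a fixed neighborhood of $m$ when $n$ is large. Also $\Psi_n$ is nonincreasing and $\Psi_n(m)\to0$. Hence $\Psi_n$ has a unique zero $m_n(x)$ in $\Xi$, and
\begin{equation}\label{bias}
|m_n(x)-m|\lesssim|\Psi_n(m)|\to0 .
\end{equation}
Fix $t\in\mathbb{R}$ and take $\theta_n=m_n(x)+t/\sqrt N$. The continuity of $\partial\Psi/\partial\theta$ gives $\sqrt N\Psi_n(\theta_n)\to-\Lambda t$. By Proposition \ref{P1}, $N^{-1/2}\sum_i\xi_i\tod\mathcal{N}(-\Lambda t,\sigma_0^2)$. Under the conditions of ii), Proposition \ref{P2} gives the same limit for $N^{-1/2}c_n\sum_i\widehat\xi_i$.

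Now $\sum_i\widehat\xi_i<0$ implies $\widehat m(x)\leq\theta_n$, and $\sum_i\widehat\xi_i>0$ implies $\widehat m(x)\geq\theta_n$. Therefore
\[
\limsup\bP\big(\sqrt N(\widehat m(x)-m_n(x))<t\big)\leq\Phi(\Lambda t/\sigma_0)\leq\liminf\bP\big(\sqrt N(\widehat m(x)-m_n(x))\leq t\big)
\]
for every $t$, which is (\ref{clt}). The same argument with $\xi_i$ proves i).\fin

\noindent{\bf Proof of Corollaries \ref{Co1} and \ref{Co2}} By E and Taylor's formula, $\Psi_n(m)=O(h_n^2)=o(N^{-1/2})$. In view of (\ref{bias}), $m_n(x)$ may be replaced by $m$.

If $\lambda\geq4/d$, then $(aJ)^{1+\lambda}=nh_n^{d(1+\lambda)}\leq nh_n^{d+4}\to0$, so (C1) holds. If $\lambda\geq\lambda_s^*$, then (C2) holds. Along any subsequence with $aJ\gtrsim1$ we then have $N^{1/2-1/s}\gtrsim J^{\lambda/\lambda_s^*}\geq J$, which is (C3). So every subsequence has a further one to which Theorem \ref{T1} ii) and both propositions apply. This gives the limit in Corollary \ref{Co1}.

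If $\lambda<\min(4/d,\lambda_s^*)$, take a symmetric kernel and $h_n^d=1/J_n$. Then B holds, $nh_n^{d+4}\to0$, $aJ=1$ and $J/N^{1/2-1/s}=J^{1-\lambda/\lambda_s^*}\to\infty$. One of the two parts of Theorem \ref{T2} supplies a counterexample.

For Corollary \ref{Co2} take $\theta_n=m$. Proposition \ref{P1} gives $\sum_i\xi_i/(\sum_i\xi_i^2)^{1/2}\tod\mathcal{N}(0,1)$. Replacing $\xi_i$ by $c_n\widehat\xi_i$ turns this ratio into $R_n(m)$. It changes the numerator and the denominator by at most $\sum_i|c_n\widehat\xi_i-\xi_i|=o_{\bP}(\sqrt N)$.\fin

\subsection{Necessity of the Conditions}
Both examples gather certain rare observations into long clusters. Long sojourns in rare states are a classical source of counterexamples under mixing; see Doukhan et al (1994).

Throughout, $\psi(t)=t$, $T$ is uniform on $[-2,-1]$, $Y$ and $W$ are nonnegative, and $X$ is independent of $Y$ with density $v(u)=\exp(-\pi|u-x|^2)$. Then $\mu=1$, $\mathcal{S}=\{1,\dots,n\}$, and $L_n=L=1$ on $[-1,\infty)$. Moreover $\Psi(u,\theta)=(m-\theta)v(u)$ with $m=\mathbb{E}Y$. Assumptions R1, R2 and T hold as soon as
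\begin{equation}\label{exmom}
\mathbb{E}[w^{s-1}(Y)(1+Y)^s]<\infty .
\end{equation}
Let $Q$ be the law of $(X,Y,T,W)$ and put $\overline\eta=(1+Y)(1+\delta w(Y))$. Then $|\eta(\theta)|\lesssim\overline\eta$ on $\Xi$, and (\ref{exmom}) implies $\int\overline\eta^{\,2}dQ<\infty$.

Suppose that $Q=\sum_{k\geq0}\pi_kQ_k$, where the $Q_k$ are probability laws, $\pi_k>0$ and $\sum_{k\geq1}\pi_k\leq1/8$. Let $\ell_k$, $k\geq1$, be positive integers with $\ell_{k+1}\geq2\ell_k$. Define $q_k$ and $r_k$ by
\[
q_k=\frac{\pi_k}{1-\sum_{l>k}\pi_l}=1-(1-r_k)^{\ell_k},
\]
so that $\pi_k\leq q_k\leq2\pi_k$ and $q_k\leq\ell_kr_k\leq2q_k$. Take independent Bernoulli$(r_k)$ variables $\varepsilon_{k,i}$, $k\geq1$, $i\in\mathbb{Z}$, and put
\[
\chi_{k,i}=\max_{0\leq j<\ell_k}\varepsilon_{k,i-j},\qquad S_i=\max\{k:\chi_{k,i}=1\},\qquad\max\emptyset=0 .
\]
Independently of these, take independent vectors $U_{k,i}$ with laws $Q_k$. Set $(X_i,Y_i,T_i,W_i)=U_{S_i,i}$.

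\begin{lem}\label{L2}
This sequence is stationary, has marginal law $Q$, and has no ties. It satisfies M if $\pi_k\lesssim\ell_k^{-\lambda}$. It satisfies R3 if $\sup_u\sum_{k\geq0}\pi_kg_k^2(u)<\infty$, where $g_k$ is the density of $A\mapsto\int\overline\eta\,\I_{\{X\in A\}}dQ_k$.
\end{lem}
{\bf Proof} The product $\prod_{l>k}(1-q_l)$ telescopes to $1-\sum_{l>k}\pi_l$, so $\bP(S_i=k)=\pi_k$. Given $S=(S_i)$, the vectors are independent with laws dominated by $Q$, so there are no ties.

Replace every $\varepsilon_{k,i}$ with $i\leq0$ by zero. The vectors with index at least $j\geq1$ then become independent of the original vectors with index at most $0$. They are changed with probability at most $\sum_{k:\ell_k>j}q_k\lesssim j^{-\lambda}$. This gives M.

Finally, the density in R3 is at most a constant times $\bE[g_{S_1}(u)g_{S_{j+1}}(u')]$. The Cauchy--Schwarz inequality gives the last claim.\fin

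\noindent{\bf Proof of Theorem \ref{T2}} Choose a Borel set $D$ of positive Lebesgue measure, at positive distance from $0$, on which $K$ is bounded away from zero. We use a subsequence $n_k$, write $a_k,N_k,J_k,p_k$ for the values at $n=n_k$, and put $D_k=x-h_{n_k}D$. By thinning the subsequence we ensure that $a_{k+1}\leq a_k/2$ and that, for $l<k$, the set $D_l$ misses the support of $K((x-\cdot)/h_{n_k})$. For the choices of $\pi_k$ and $\ell_k$ made below, thinning also ensures
\begin{equation}\label{thin}
\sum_{k\geq1}\pi_k\leq\frac18,\qquad\ell_{k+1}\geq2\ell_k,\qquad n_k\sum_{l>k}\pi_l\to0 .
\end{equation}
In particular, with probability tending to one, $S_i\leq k$ for all $1\leq i\leq n_k$.

\medskip\noindent\textbf{Part i).} Choose the subsequence so that $n_ka_k^{1+\lambda}=(a_kJ_k)^{1+\lambda}\gtrsim1$.

\textbf{1) The process.} Let $W=\infty$ and $\Fb(y)=(1+y)^{-s'}$ for $y\geq0$, with $s'>s$. If $\lambda>2$ we also require $s'<2(\lambda-1)/(\lambda-2)$, which is possible exactly because $\lambda<\lambda_s$. Then $m<1$, (\ref{exmom}) holds, and $\widehat\xi_i=\xi_i$.

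Let $\Delta\geq1$ be a constant, to be chosen at the end. The law $Q$, the variance $\sigma^2(x)$ and the constants in $\lesssim$ and $\asymp$ below do not depend on it. Put
\begin{gather*}
M_k=\max(1,a_k^{1-\lambda/2}),\qquad\rho_k=\min(1,a_k^{1-\lambda/2}),\qquad A_k=\{X\in D_k,\ M_k\leq Y\leq2M_k\},\\
Q_k=\rho_kQ(\cdot|A_k)+(1-\rho_k)Q,\qquad\pi_k=\Delta a_k^\lambda,\qquad\ell_k=\lceil1/a_k\rceil .
\end{gather*}
We have $Q(A_k)\asymp a_kM_k^{-s'}$. So $\pi_k\rho_k/Q(A_k)$ is of order $\Delta a_k^{\lambda/2}$ if $\lambda\leq2$, and of order $\Delta a_k^{\lambda-1-s'(\lambda-2)/2}$ if $\lambda>2$. It tends to zero in both cases. Since the $A_k$ are disjoint, we obtain $\sum_{k\geq1}\pi_kQ_k\leq Q/2$ after discarding finitely many terms. The identity $Q=\sum_{k\geq0}\pi_kQ_k$ then defines a law $Q_0\leq2Q$.

Moreover $g_0\lesssim1$ and $g_k\lesssim1+a_k^{-\lambda/2}\I_{D_k}$. The $D_k$ are disjoint, so $\sum_k\pi_kg_k^2\lesssim\Delta$. Lemma \ref{L2} gives M and R3.

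\textbf{2) The score.} Let $n=n_k$, $\xi_i=K_i(Y_i-m)$ and $\Sigma=\sum_{i=1}^n\xi_i$. By conditional independence,
\begin{equation}\label{condvar}
\bE\big(\Sigma-\bE(\Sigma|S)\big)^2\leq n\bE\xi_1^2\lesssim N_k .
\end{equation}
Let $\phi_l$ be the mean of $\xi_1$ under $Q_l$. Its mean under $Q$ is zero. Hence
\[
\phi_l=0\ \ (1\leq l<k),\qquad\phi_k\asymp a_k^{1-\lambda/2},\qquad|\phi_0|\leq2\sum_{l\geq k}\pi_l|\phi_l|\lesssim\Delta a_k^{1+\lambda/2}.
\]
By (\ref{thin}), with probability tending to one,
\[
\bE(\Sigma|S)=\phi_k\sum_{i=1}^n\chi_{k,i}+\phi_0\sum_{i=1}^n\prod_{l\leq k}(1-\chi_{l,i}).
\]
The summands are $\ell_k$-dependent, so the second term has variance $O(\phi_0^2n\ell_k)=o(N_k)$.

In the first term replace $\chi_{k,i}$ by $\chi_i'=\sum_{0\leq j<\ell_k}\varepsilon_{k,i-j}$. We have $\bE(\chi_i'-\chi_{k,i})^2\leq\bE\chi_i'(\chi_i'-1)\lesssim\pi_k^2$, so the error has variance $O(\phi_k^2n\ell_k\pi_k^2)=o(N_k)$. Outside an event of probability at most $2\ell_kr_k\to0$, we have $\sum_{i=1}^n\chi_i'=\ell_kV_k$ with $V_k=\sum_{i=1}^n\varepsilon_{k,i}$. Thus, for some nonrandom $z_k$,
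\[
\bE(\Sigma|S)=z_k+\phi_k\ell_kV_k+o_{\bP}(\sqrt{N_k}).
\]
Here $V_k$ is binomial, $nr_k\asymp\Delta na_k^{1+\lambda}\gtrsim\Delta$, and $\phi_k\ell_k\sqrt{nr_k}\asymp\sqrt{\Delta N_k}$. Every atom of $V_k$ has mass $O((nr_k)^{-1/2})$. So, for $t\geq1$, the variable $\phi_k\ell_kV_k$ falls in a given interval of length $6t\sqrt{N_k}$ with probability $O(t/\sqrt\Delta)$. With (\ref{condvar}) and Chebyshev's inequality, this yields
\[
\limsup_k\bP\big(|\Sigma|\leq t\sqrt{N_k}\big)\lesssim t^{-2}+t/\sqrt\Delta .
\]

\textbf{3) The estimator.} We have $\widehat m(x)-m=\Sigma/\sum_iK_i$ when $\sum_iK_i>0$, and $\Sigma=0$ otherwise. Markov's inequality gives $\bP(\sum_iK_i>4N_k)\leq1/4$. Hence
\[
\bP\big(\sqrt{N_k}\,|\widehat m(x)-m|\leq t/4\big)\leq1/4+\bP\big(|\Sigma|\leq t\sqrt{N_k}\big).
\]
Take $t$ large, and then $\Delta$ large. The upper limit of the left side is then at most $1/2$, while $\mathcal{N}(0,\sigma^2(x))$ gives mass at least $3/4$ to $[-t/4,t/4]$. So (\ref{clt}) fails.

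\medskip\noindent\textbf{Part ii).} Here we arrange that, with probability bounded away from zero, many censored observations pass all their weight to a few large responses in the kernel window. Choose the subsequence so that
\[
N_kp_k=a_kJ_k\gtrsim1,\qquad J_kN_k^{1/s-1/2}\geq16^k .
\]

\textbf{1) The process.} Put $M_0=0$ and $M_k=4^{-k}N_k^{1/s}$. After thinning we may assume that $M_k\geq M_{k-1}+4$, $Q(X\in D_k)\leq1/2$, and
\[
\sum_k\Big(p_k+\frac{2^k}{N_k}\Big)\leq\frac18,\qquad
\sum_k2^{ks}(M_{k-1}+4)^sp_k<\infty,\qquad
n_k\sum_{l>k}\Big(p_l+\frac{2^l}{N_l}\Big)\to0 .
\]
Consider the disjoint intervals
\[
E_k^1=(M_{k-1}+1,M_{k-1}+2),\quad E_k^2=(M_{k-1}+2,M_{k-1}+3),\quad E_k^3=(M_k,M_k+1).
\]
Let $W$ have mass $2^{-k}$ on $E_k^1$. Let $Y$ have mass $p_k$ on $E_k^2$, mass $2^k/N_k$ on $E_k^3$, and the rest on $(0,1)$. Each mass is spread uniformly. Then $w=2^k$ on $E_k^2\cup E_k^3$. Since $2^{ks}M_k^s/N_k=2^{-ks}$, condition (\ref{exmom}) holds. Define
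\[
A_k'=\{\delta=1,\ Z\in E_k^2\cup E_k^3\},\quad A_k''=\{\delta=1,\ Z\in E_k^3,\ X\in D_k\},\quad A_k=A_k'\setminus A_k'' .
\]
Take $\pi_k=Q(A_k)$, $Q_k=Q(\cdot|A_k)$ and $\ell_k=\lceil J_k\rceil$. Let $Q_0$ be $Q$ conditioned on the complement of $\bigcup_kA_k$. We have
\[
Q(A_k')/2\leq\pi_k\leq Q(A_k')=2^{-k}p_k+1/N_k\lesssim p_k\asymp\ell_k^{-\lambda}.
\]
Also $g_0\lesssim1$ and $g_k\leq\pi_k^{-1}\int_{A_k'}\overline\eta\,dQ$. So $\pi_kg_k^2\leq2\int_{A_k'}\overline\eta^{\,2}dQ$, which is summable. Lemma \ref{L2} gives M and R3, and $\widetilde m(x)$ is asymptotically normal by Theorem \ref{T1} i).

\textbf{2) An event of positive probability.} Let $n=n_k$. Since $(n+\ell_k)r_k\lesssim np_k/J_k=1$, and by (\ref{thin}), the event $\{S_i<k\text{ for all }1\leq i\leq n\}$ has probability bounded away from zero. It depends only on the levels $l\geq k$. Given this event, each $S_i$ is nonzero with probability at most $\sum_lq_l\leq1/4$. So with conditional probability at least $1/2$, at least $n/2$ of the $S_i$ vanish.

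Given $S$, the corresponding observations are independent with law $Q_0$, and
\[
Q_0(A_k'')\gtrsim a_k/N_k=1/n,\qquad Q_0(\delta=0,\ Z\in E_k^1)\geq2^{-k}p_k .
\]
Note that $n2^{-k}p_k=2^{-k}J_k\to\infty$ and $n\Fb(M_k+1)\to0$. It follows that there is $c^*>0$ such that, for large $k$, the following event $\mathcal{E}_k$ has probability at least $c^*$: the observations with $Z_i>M_{k-1}+1$ consist exactly of $\nu\geq2^{-k-2}J_k$ censored ones in $E_k^1$ and of $\nu'\geq1$ uncensored ones in $A_k''$.

\textbf{3) The estimator.} Fix $t>0$ and take $\theta_n=m+t/\sqrt N$. In the proof of Proposition \ref{P2} choose $y_0=-1/2$, so that $c_n=1$. We are in Case II along $n_k$. By (\ref{partial}) and Proposition \ref{P1},
\[
\sum_{i:Z_i<y_n^+}\widehat\xi_i=O_{\bP}(\sqrt{N_k}).
\]
All other terms $\widehat\xi_i$ are nonnegative for large $k$, because $y_n^+\to\infty$. They include the observations in $A_k''$, since $\Hb(M_k)\lesssim1/N_k\lesssim p_k$ while $\Hb(y_n^+)=p_k/\epsilon_n$.

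On $\mathcal{E}_k$ we have $\Gb_n\leq\nu'/(\nu+\nu')$ at each of these $\nu'$ observations, so their weights add up to at least $\nu$. Their contribution to $\sum_i\widehat\xi_i$ is thus at least a constant times
\[
\nu M_k\gtrsim8^{-k}J_kN_k^{1/s}\geq2^k\sqrt{N_k}.
\]
Hence $\liminf_k\bP(\sum_i\widehat\xi_i>0)\geq c^*$. Therefore $\liminf_k\bP(\sqrt{N_k}(\widehat m(x)-m)\geq t)\geq c^*$ for every $t$, which proves ii).

We add that $\overline\eta\geq1+Y$. The bound in Lemma \ref{L2} therefore also covers the unweighted products $|\psi(Y_1-\theta)\psi(Y_{j+1}-\theta)|$ and the joint densities of $(X_1,X_{j+1})$. With (\ref{exmom}) and the smoothness of $v$, this gives assumptions (R), (R$'$) and (E) of Benseradj and Guessoum (2023).\fin

\section*{Appendix}
This section contains the bounds on the product-limit weights. It uses only the model of Section 2 and Assumption M. Let $\bP_n$ be the empirical law of $O_1,\dots,O_n$, and fix $1/2<\gamma<\gamma_0=\min\{1,(1+\lambda)/(2\lambda)\}$.

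Weighted empirical processes of mixing data were studied by Shao and Yu (1996) and, for geometric rates, by Dedecker et al (2026). We need a bound which holds even when the coefficients are not summable. The combination of dyadic partitions and random signs in its proof follows Rio (2017, Chapter 7).

\begin{lemma}\label{A1}
Let $V$ be one of the coordinates $T$ and $Z$. Let $B$ be a measurable set with $\bP(O_1\in B)\leq p$, where $p\geq p_n$. Then, with a constant independent of $B$, $p$ and $n$,
\[
\bE\sup_{A\text{ interval}}\big|(\bP_n-\bP)(B\cap\{V\in A\})\big|\lesssim p\,(p_n/p)^\gamma .
\]
\end{lemma}
{\bf Proof} Take $\gamma'\in(\gamma,\gamma_0)$ and $\rho=2\gamma'-1$, so that $0<\rho<1$ and $\lambda\rho<1$. Let $|f|\leq\I_B$. By (\ref{dav}), for $j\geq0$,
\[
|Cov(f(O_1),f(O_{j+1}))|\lesssim\min\{p,(j+1)^{-\lambda}\}\leq p^{1-\rho}(j+1)^{-\lambda\rho}.
\]
Cut $\{1,\dots,n\}$ into consecutive blocks of length $q=\lceil J\rceil$, the last one possibly shorter. Let $V_l$ be the centered sum of the $f(O_i)$ over block $l$. Then $\bE V_l^2\lesssim q^2p^{1-\rho}p_n^\rho$.

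Let $\mathcal{G}_l$ be the $\sigma$-field generated by the first $l$ blocks, trivial for $l\leq0$. The variables $V_l-\bE(V_l|\mathcal{G}_{l-2})$ with $l$ of a given parity are orthogonal, with second moments at most $\bE V_l^2$. Applying (\ref{dav}) to the sign of $\bE(V_l|\mathcal{G}_{l-2})$ and to $V_l$ gives $\bE|\bE(V_l|\mathcal{G}_{l-2})|\lesssim q\alpha(q)\lesssim qp_n$. Since $q/n\lesssim p_n$, we obtain
\begin{equation}\label{single}
\bE|(\bP_n-\bP)f|\lesssim\big(p^{1-\rho}p_n^{1+\rho}\big)^{1/2}+p_n\lesssim p\,(p_n/p)^{\gamma'} .
\end{equation}
Let $B_1,\dots,B_k$ be disjoint subsets of $B$. By Jensen's inequality, $\max_l|(\bP_n-\bP)(B_l)|$ is at most the average of $|(\bP_n-\bP)\sum_l\pm\I_{B_l}|$ over all choices of signs. So this maximum also obeys the bound (\ref{single}).

The measure $\bP(B\cap\{V\in\cdot\})$ has no atoms. Take nested partitions of $\mathbb{R}$ into $2^l$ intervals of equal measure, for $0\leq l\leq r=\lceil\log_2(p/p_n)\rceil$. Every half-line lies between two sets whose measures differ by at most $p_n$, each of which is a disjoint union of at most one cell per level. An interval is a difference of two half-lines. The expected supremum is therefore at most a constant times $p_n+(r+1)p(p_n/p)^{\gamma'}\lesssim p(p_n/p)^\gamma$.\fin

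\begin{lemma}\label{A2}
Let $I_j^\pm$ be as in (\ref{shell}), let $j_n\to\infty$ with $2^{j_n}p_n\to0$, and put $\mathcal{I}_n=\bigcup_{j\leq j_n}I_j$. There are random variables $e_j\geq0$ with $\bE e_j\lesssim(2^jp_n)^\gamma$ for $j\leq j_n$, and events $\Omega_n$ with $\bP(\Omega_n)\to1$, such that the following holds on $\Omega_n$. We have $\mathcal{I}_n\subset\mathcal{C}$ and, with $\widehat w$ as in (\ref{cn}),
\[
C_n(y)\asymp2^{-j},\qquad\Big|\frac{\widehat w(y)}{w(y)}-1\Big|\lesssim e_j\leq1\qquad\text{for all }y\in I_j,\ j\leq j_n .
\]
The constants are nonrandom and do not depend on $j$ or $n$.
\end{lemma}
{\bf Proof} On each $I_j^\pm$ we have $C\asymp2^{-j}$. The function $1/C=\mu/(L\Hb)$ is a product of two monotone functions, so its total variation there is $O(2^j)$. Let $\nu$ stand for either of the measures
\[
\bP(T_1\in dy)=\mu^{-1}\Hb\,dL,\qquad\bP(Z_1\in dy,\ \delta_1=0)=\mu^{-1}L\Fb\,dG,
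\]
and let $\nu_n$ be its empirical version. Then $d\nu/C$ equals $dL/L$ in the first case and $dG/\Gb$ in the second. Define
\[
d_j=2^j\Big(\frac1n+\sup_{I_j}|C_n-C|+\max_\nu\ \sup_A|\nu_n(A)-\nu(A)|\Big),\qquad e_j=\sum_{l\leq j}d_l,
\]
where $A$ runs over the subintervals of $I_j^-$ and of $I_j^+$.

The sets $B_j^-=\{T\leq\sup I_j^-\}$ and $B_j^+=\{Z\geq\inf I_j^+\}$ have $\bP$-probability at most $\mu^{-1}2^{1-j}$. Since $T\leq Z$, the set $B_j^\pm$ contains $\{T\in I_j^\pm\}$ and $\{Z\in I_j^\pm\}$, and
\[
\I_{\{T\leq y\leq Z\}}=\I_{B_j^\pm}\big(\I_{\{T\leq y\}}-\I_{\{Z<y\}}\big)\qquad\text{for }y\in I_j^\pm .
\]
Apply Lemma \ref{A1} to $B_j^\pm$ and to $B_j^\pm\cap\{\delta=0\}$, and note that $1/n\leq p_n$. This gives $\bE d_j\lesssim(2^jp_n)^\gamma$, and hence the same bound for $\bE e_j$.

For a small constant $c_0\in(0,1)$, let $\Omega_n$ be the event that $e_{j_n}\leq c_0$ and that more than half of the $Z_i$ lie in $\mathcal{I}_n$. By Markov's inequality, $\bP(\Omega_n)\to1$. If $c_0$ is small enough, then on $\Omega_n$ we have $C/2\leq C_n\leq2C$ and $nC_n\geq2$ on $\mathcal{I}_n$, and $\nu_n(I_j^\pm)\lesssim2^{-j}$ for $j\leq j_n$. The interval $\mathcal{I}_n$ therefore lies in a single component of $\bigcup_i[T_i,Z_i]$. That component contains more than half of the observations, so it is $\mathcal{C}$.

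Let $A$ be a subinterval of $I_j^\pm$ with $j\leq j_n$. Since $|\log(1-t)+t|\leq t^2$ for $0\leq t\leq1/2$,
\begin{multline*}
\Big|\int_A-n\log\Big(1-\frac1{nC_n}\Big)d\nu_n-\int_A\frac{d\nu}C\Big|\\
\leq\int_A\frac{d\nu_n}{nC_n^2}+\int_A\frac{|C_n-C|}{C_nC}\,d\nu_n+\Big|\int_A\frac{d(\nu_n-\nu)}C\Big|\lesssim d_j ,
\end{multline*}
where the last integral is bounded by integration by parts. The two integrals on the left are the increments over $A$ of $\log L_n$ and $\log L$, or of $-\log\Gb_n$ and $-\log\Gb$. For $y\in I_j^\pm$, the interval between $y_0$ and $y$ consists of at most one subinterval of each $I_l^\pm$, $l\leq j$. Summing over these gives $|\log(\widehat w(y)/w(y))|\lesssim e_j\leq c_0$, and the lemma follows.\fin

The last lemma is deterministic. It is a form of the redistribution of mass to the right (Efron (1967)) and of the identity of He and Yang (1998).
\begin{lemma}\label{A3}
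For every $y$ in the interior of $\mathcal{C}$,
\[
\sum_{i\in\mathcal{S}:\,Z_i>y,\ \delta_i=1}\frac1{L_n(Z_i)\Gb_n(Z_i)}\leq\frac{nC_n(y)}{L_n(y)\Gb_n(y)} .
\]
\end{lemma}
{\bf Proof} Let $r(t)=\#\{i:T_i\leq t<Z_i\}$ and $V(t)=r(t)/(L_n(t)\Gb_n(t))$ for $y\leq t<\max\mathcal{C}$. Set $V(\max\mathcal{C})=0$.

At an entry time, $r$ passes from some $k-1\geq1$ to $k$, and $L_n$ is multiplied by $k/(k-1)$. At a censoring time before $\max\mathcal{C}$, $r$ passes from some $k\geq2$ to $k-1$, and $\Gb_n$ is multiplied by $(k-1)/k$. In both cases $V$ does not change. At an uncensored $Z_i$ it decreases by $1/(L_n(Z_i)\Gb_n(Z_i))$. So $V$ is nonincreasing and nonnegative, and the sum is at most $V(y)$. Finally $r(y)\leq nC_n(y)$.\fin

\section*{References}
\begin{description}
\item Benseradj, H. and Guessoum, Z. (2023). Asymptotic normality of an M-estimator of regression function for truncated-censored data under $\alpha$-mixing condition. arXiv:2305.04383.
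\item Bosq, D., Merlev\`ede, F. and Peligrad, M. (1999). Asymptotic normality for density kernel estimators in discrete and continuous time. \textit{J. Multivariate Anal.} 68: 78--95.
\item Chaouch, M., La\"{\i}b, N. and Ould Sa\"{\i}d, E. (2016). Nonparametric M-estimation for right censored regression model with stationary ergodic data. arXiv:1605.00015.
\item Claeskens, G. and Hall, P. (2002). Effect of dependence on stochastic measures of accuracy of density estimators. \textit{Ann. Statist.} 30: 431--454.
\item Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. \textit{Theory Probab. Appl.} 13: 691--696.
\item Dedecker, J., Kroll, M., Merlev\`ede, F. and Wendler, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.
\item Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.} 30: 63--82.
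\item Efron, B. (1967). The two sample problem with censored data. \textit{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} 4: 831--853.
\item El Machkouri, M. (2011). Asymptotic normality of the Parzen--Rosenblatt density estimator for strongly mixing random fields. \textit{Stat. Inference Stoch. Process.} 14: 73--84.
\item He, S. and Yang, G. (1998). Estimation of the truncation probability in the random truncation model. \textit{Ann. Statist.} 26: 1011--1027.
\item Leadbetter, M. R. (1974). On extreme values in stationary sequences. \textit{Z. Wahrsch. verw. Gebiete} 28: 289--303.
\item Lemdani, M. and Ould Sa\"{\i}d, E. (2017). Nonparametric robust regression estimation for censored data. \textit{Statist. Papers} 58: 505--525.
\item Masry, E. and Fan, J. (1997). Local polynomial estimation of regression functions for mixing processes. \textit{Scand. J. Statist.} 24: 165--179.
\item Rio, E. (2017). \textit{Asymptotic Theory of Weakly Dependent Random Processes}. Springer, Berlin.
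\item Robinson, P. M. (1983). Nonparametric estimators for time series. \textit{J. Time Ser. Anal.} 4: 185--207.
\item Shao, Q.-M. and Yu, H. (1996). Weak convergence for weighted empirical processes of dependent sequences. \textit{Ann. Probab.} 24: 2098--2127.
\item Volkonskii, V. A. and Rozanov, Yu. A. (1959). Some limit theorems for random functions I. \textit{Theory Probab. Appl.} 4: 178--197.
\item Wang, J. F. and Liang, H. Y. (2012). Asymptotic properties for an M-estimator of the regression function with truncation and dependent data. \textit{J. Korean Statist. Soc.} 41: 351--367.
\item Woodroofe, M. (1985). Estimating a distribution function with truncated data. \textit{Ann. Statist.} 13: 163--177.
\item Wu, W. B. and Mielniczuk, J. (2002). Kernel density estimation for linear processes. \textit{Ann. Statist.} 30: 1441--1459.
\end{description}
\end{document}
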